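# A Short Correctness Proof for Answer Set Planning with Sensing Actions and Static Causal Laws under the 0-Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tu, Son and Baral encoded conditional planning with sensing actions, incomplete information and static causal laws as a logic program. They proved that the resulting planner, ASCP, is sound with respect to their 0-approximation, and complete for it up to the removal of redundant actions. We give a short, self-contained proof of both theorems, for the same program and the same action theories. The main observation is that the constraints on branching say that a certain map is injective. One induction on time then identifies the answer sets with plan trees drawn on a grid. This gives both theorems at once, and it determines exactly which plans the program returns for given bounds on depth and width. We also include short proofs that the approximation is sound, and that planning under it with a fixed polynomial bound on plan size is NP-complete.

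## 1 Introduction

An agent that knows only part of its environment may have to observe before it acts. Its plan is then a tree, with a branch for each possible observation. Finding such a plan is harder than classical planning (Baral et al. 2000). The 0-approximation of Son and Baral (2001) lowers the cost, at the price of missing some plans, by recording only the literals that the agent knows.

Tu, Son and Baral (2007), cited below as TSB, extended this approximation to static causal laws. Continuing the work of Son et al. (2004), they based the planner ASCP on it. ASCP translates a problem $\mathcal P$ into a program $\pi_{h,w}(\mathcal P)$ that searches for a plan on a grid of height $h$ and width $w$. Their main results, Theorems 2 and 3 of TSB, say that every answer set yields a solution, and that every solution is returned for some $h$ and $w$ once its redundant actions are removed. Later work studied approximations for conformant planning (Tu et al. 2011) and quantified encodings of conditional planning (Fandinno et al. 2021). The survey of Son et al. (2022) presents a variant of ASCP. We know of no proof of the two theorems simpler than the original one.

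That proof has eleven lemmas. It splits the program by time, by path and by predicate, and computes the residual programs once for soundness and again for completeness. The following example suggests a more direct view.

**Example 1** (the window problem of TSB). A window is *open*, *closed* or *locked*, and it is known not to be open. The action *check* reveals its status, and *flip_lock* locks a closed window. The goal is *locked*. A solution can be drawn as follows.

| time | column 1 | column 2 | column 3 |
|---|---|---|---|
| 1 | not open: *check* | | |
| 2 | closed: *flip_lock* | inconsistent: wait | locked: wait |
| 3 | locked | inconsistent | locked |

Each row consists of the children of the previous row. Different children occupy different columns, and the leftmost child of each node stays in its parent's column. ∎

In this paper we show that the answer sets correspond exactly to such drawings. Both directions of the correspondence come from the same calculation on a single row. As a result, the program returns precisely the solutions without redundant actions that fit on the grid (Theorem 4). Soundness and completeness follow, the latter with explicit values of $h$ and $w$. No result of TSB is used.

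Several ingredients are borrowed. The program, the padding of branches to equal length and the numbering of columns are due to TSB. Lemma 1 is an elementary form of the layer-by-layer evaluation of logic programs (Apt et al. 1988; Lifschitz and Turner 1994), and we include its proof. Viewing answer sets as paths of a transition system goes back to Lifschitz and Turner (1999). Describing each part of a program by a necessary and sufficient condition is advocated by Lifschitz (2016) and Cabalar et al. (2020). What we add is the transition system on rows and the resulting exact characterization.

Section 2 recalls the action language and Section 3 the program. Section 4 states the results on ASCP, and Section 5 concludes. Appendix A treats the approximation. Appendix B, which does not depend on Appendix A, proves the main theorems.

## 2 The Action Language $\mathcal A^c_K$

The definitions are those of TSB, in a notation that treats sensing and non-sensing actions together.

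### 2.1 Syntax

Fix finite sets of fluents and actions. A *literal* is a fluent or its negation. We write $\neg l$ for the complement of $l$, and $\neg\sigma=\{\neg l : l\in\sigma\}$. A *planning problem instance* $\mathcal P=(\mathcal D,\mathcal I,\mathcal G)$ has a set $\mathcal I$ of propositions $\mathbf{initially}(l)$, a goal $\mathcal G$ that is a set of literals, and a domain $\mathcal D$ of propositions

$$\mathbf{executable}(a,\psi),\qquad \mathbf{causes}(a,l,\phi),\qquad \mathbf{if}(l,\chi),\qquad \mathbf{determines}(a,\theta).$$

Here $a$ is an action and $\psi,\phi,\chi,\theta$ are sets of literals. The second form is a *dynamic law* and the third a *static law*. An action that occurs in the last form is *sensing*, and all others are *non-sensing*. We keep the standing assumptions of TSB.

- Static laws have $\chi\ne\emptyset$.
- A sensing action has one **determines** proposition and no dynamic law.
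- Each $\theta$ has at least two elements. Either $\theta=\{f,\neg f\}$, or $\mathcal D$ contains $\mathbf{if}(\neg g',\{g\})$ and $\mathbf{if}(g,\neg(\theta\setminus\{g\}))$ for all distinct $g,g'\in\theta$.

### 2.2 Conditional Plans

The set $O(a)$ of *outcomes* of $a$ is $\theta$ if $\mathbf{determines}(a,\theta)\in\mathcal D$, and is $\{*\}$ if $a$ is non-sensing. A *plan* is either $[\,]$ or an expression $a\langle p_o\rangle$ that has a plan $p_o$ for each $o\in O(a)$. This covers the two forms $[a;p_*]$ and $[a;\mathbf{cases}(\{g\to p_g\}_{g\in\theta})]$ of TSB.

A plan is thus a tree whose inner nodes are actions and whose leaves are copies of $[\,]$. Its *depth* is the largest number of actions on a branch, and its *width* is the number of leaves.

### 2.3 The 0-Approximation

A set $\sigma$ of literals is *closed* if $\chi\subseteq\sigma$ implies $l\in\sigma$ for every static law $\mathbf{if}(l,\chi)$. Let $Cl(\sigma)$ be the least closed superset of $\sigma$. Note that $Cl(\emptyset)=\emptyset$. An *a-state* is a closed set that is *consistent*, that is, has no complementary pair. A *state* is an a-state that contains $f$ or $\neg f$ for each fluent $f$. The assumption on $\theta$ gives:

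> **(X)** An a-state contains at most one literal of $\theta$, and a state contains exactly one.

The initial a-state is $\delta_0=Cl(\{l:\mathbf{initially}(l)\in\mathcal I\})$, which we assume to be consistent. An action $a$ is *executable* in $\sigma$ if $\psi\subseteq\sigma$ for some $\mathbf{executable}(a,\psi)\in\mathcal D$.

For non-sensing $a$, put

$$E(a,\sigma)=\{l:\mathbf{causes}(a,l,\phi)\in\mathcal D \text{ for some } \phi\subseteq\sigma\},\qquad e(a,\sigma)=Cl(E(a,\sigma)).$$

Let $pc(a,\sigma)$ be the least set $P$ that contains every $l\notin\sigma$ for which

- **(P1)** some $\mathbf{causes}(a,l,\phi)\in\mathcal D$ has $\neg\phi\cap\sigma=\emptyset$, or
- **(P2)** some $\mathbf{if}(l,\chi)\in\mathcal D$ has $\chi\cap P\ne\emptyset$ and $\neg\chi\cap e(a,\sigma)=\emptyset$.

The *successors* of a closed set $\sigma$, under a non-sensing and a sensing action respectively, are

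$$\sigma[a,*]=Cl\big(e(a,\sigma)\cup(\sigma\setminus\neg pc(a,\sigma))\big),\qquad \sigma[a,g]=Cl(\sigma\cup\{g\}).$$

For an a-state $\delta$, let $\hat\Phi([\,],\delta)=\{\delta\}$. Let $\hat\Phi(a\langle p_o\rangle,\delta)=\bot$ if $a$ is not executable in $\delta$, and otherwise

$$\hat\Phi(a\langle p_o\rangle,\delta)=\bigcup\big\{\hat\Phi(p_o,\delta[a,o]) : o\in O(a),\ \delta[a,o]\text{ consistent}\big\},$$

where a union with $\bot$ is $\bot$. (After sensing, TSB follow every branch whose literal holds in the successor. By (X), this is the same definition.)

A plan $p$ *achieves the goal from* $\delta$ if $\hat\Phi(p,\delta)\ne\bot$ and every member of $\hat\Phi(p,\delta)$ includes $\mathcal G$. A *solution* is a plan that achieves the goal from $\delta_0$. By convention, every plan achieves the goal from an inconsistent set. For an a-state $\delta$, the definition of $\hat\Phi$ then says:

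> **(A1)** $[\,]$ achieves the goal from $\delta$ iff $\mathcal G\subseteq\delta$.
>
> **(A2)** $a\langle p_o\rangle$ achieves the goal from $\delta$ iff $a$ is executable in $\delta$ and each $p_o$ achieves the goal from $\delta[a,o]$.

### 2.4 Properties of the 0-Approximation

For a state $s$ and a non-sensing action $a$, let $Res^c(a,s)$ be the set of states $s'$ with $s'=Cl(E(a,s)\cup(s\cap s'))$ (McCain and Turner 1995). An a-state is *valid* if it is included in a state. The theory $(\mathcal D,\mathcal I)$ is *consistent* if $\delta_0$ is valid and $Res^c(a,s)\neq\emptyset$ whenever $a$ is executable in $s$. The next statement contains Propositions 1–3 of TSB.

**Proposition 1.** *Let an a-state $\delta$ be included in a state $s$, and let $a$ be executable in $\delta$.*

1. *If $a$ is non-sensing, then $\delta[a,*]\subseteq s'$ for every $s'\in Res^c(a,s)$.*
2. *If $a$ is sensing, then $\delta[a,g]\subseteq s$ for the unique $g\in O(a)\cap s$.*

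*Consequently, in a consistent theory, $\hat\Phi(p,\delta_0)$ is $\bot$ or contains a valid a-state.*

*Proof.* See Appendix A.

The *size* of $\mathcal P$ counts its fluents, its actions and the propositions of $\mathcal D$. The size of a plan counts its action occurrences and its case branches. We take the polynomial in the next theorem to be fixed in advance, as the membership argument of TSB also requires.

**Theorem 1.** *Fix a polynomial $Q$ with $Q(n)\ge n$. It is NP-complete to decide whether an instance of size $n$ has a solution of size at most $Q(n)$.*

*Proof.* See Appendix A.

## 3 The Logic Program

Fix $h,w\ge1$. We list the ground rules of $\pi=\pi_{h,w}(\mathcal P)$ from Section 3 of TSB, with the auxiliary predicates for sorts, complements and column order evaluated away. Times range over $1\le t\le h$ and $1\le t'\le h+1$. Columns ("paths" in TSB) $j,k,m$ range over $1,\dots,w$, and $g,g'$ range over sensed literals. A set in an argument position abbreviates a list of atoms, and a preceding $\mathit{not}$ applies to each of them.

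### 3.1 Domain dependent rules

Each proposition of $\mathcal I\cup\mathcal D$ contributes the rules shown next to it.

$$
\begin{array}{lll}
\mathbf{initially}(l): & holds(l,1,1)\leftarrow & (1)\\
\mathbf{executable}(a,\psi): & poss(a,t,k)\leftarrow holds(\psi,t,k) & (2)\\
\mathbf{causes}(a,l,\phi): & e(l,t,k)\leftarrow occ(a,t,k),\ holds(\phi,t,k) & (3)\\
& pc(l,t,k)\leftarrow occ(a,t,k),\ \mathit{not}\ holds(l,t,k),\ \mathit{not}\ holds(\neg\phi,t,k) & (4)\\
\mathbf{determines}(a,\theta): & \leftarrow occ(a,t,k),\ \mathit{not}\ br(\theta,t,k,k) & (5)\\
& 1\{br(g,t,k,m):m\ge k\}1\leftarrow occ(a,t,k)\qquad(g\in\theta) & (6)\\
& \leftarrow occ(a,t,k),\ holds(g,t,k)\qquad(g\in\theta) & (7)\\
\mathbf{if}(l,\chi): & pc(l,t,k)\leftarrow \mathit{not}\ holds(l,t,k),\ pc(l',t,k),\ \mathit{not}\ e(\neg\chi,t,k)\quad(l'\in\chi) & (8)\\
& e(l,t,k)\leftarrow e(\chi,t,k) & (9)\\
& holds(l,t',k)\leftarrow holds(\chi,t',k) & (10)
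\end{array}
$$

### 3.2 Goal representation

$$
\begin{array}{ll}
goal(t',k)\leftarrow holds(\mathcal G,t',k) & (11)\\
goal(t',k)\leftarrow holds(l,t',k),\ holds(\neg l,t',k) & (12)\\
\leftarrow used(h+1,k),\ \mathit{not}\ goal(h+1,k) & (13)
\end{array}
$$

### 3.3 Domain independent rules

$$
\begin{array}{lll}
holds(l,t+1,k)\leftarrow e(l,t,k) & & (14)\\
holds(l,t+1,k)\leftarrow holds(l,t,k),\ \mathit{not}\ pc(\neg l,t,k) & & (15)\\
\leftarrow br(g,t,j,m),\ br(g',t,k,m) & (j<k<m) & (16)\\
\leftarrow br(g,t,k,m),\ br(g',t,k,m) & (g\ne g',\ k\le m) & (17)\\
\leftarrow br(g,t,k,m),\ used(t,m) & (k<m) & (18)\\
used(t+1,m)\leftarrow br(g,t,k,m) & (k<m) & (19)\\
holds(g,t+1,m)\leftarrow br(g,t,k,m) & (k\le m) & (20)\\
holds(l,t+1,m)\leftarrow br(g,t,k,m),\ holds(l,t,k) & (k<m) & (21)\\
1\{occ(a,t,k):a\text{ an action}\}1\leftarrow used(t,k),\ \mathit{not}\ goal(t,k) & & (22)\\
\leftarrow occ(a,t,k),\ \mathit{not}\ poss(a,t,k) & & (23)\\
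used(1,1)\leftarrow & & (24)\\
used(t+1,k)\leftarrow used(t,k) & & (25)
\end{array}
$$

We use the standard semantics (Gelfond and Lifschitz 1988; Simons et al. 2002). Given a set $S$ of atoms, form the positive program $\pi^S$ as follows. Delete the constraints and every rule containing $\mathit{not}\ x$ with $x\in S$. Drop the remaining negative literals. Replace each choice rule by one rule for each of its head atoms that lies in $S$. Then $S$ is an *answer set* if

- it violates no constraint,
- it contains exactly one head atom of each choice rule whose body it satisfies, and
- it is the least model of $\pi^S$.

**Remark 1.** In their proofs, TSB read a choice rule as a disjunction, with constraints forbidding two head atoms. This gives the same answer sets. Both readings impose the second condition above, and under it the two positive programs have the same models among the subsets of $S$.

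## 4 Properties of ASCP

### 4.1 Solution Extraction

For an answer set $S$, TSB define $p^k_t(S)=[\,]$ if $t=h+1$ or $S$ has no atom $occ(a,t,k)$. If $occ(a,t,k)\in S$, then

$$p^k_t(S)=a\big\langle p^{m_o}_{t+1}(S)\big\rangle,\qquad\text{where } m_*=k \text{ and } br(g,t,k,m_g)\in S.$$

Appendix B shows that this is well defined. The plan returned by ASCP is $p^1_1(S)$.

### 4.2 Soundness and Completeness

**Theorem 2** (soundness). *For every answer set $S$ of $\pi_{h,w}(\mathcal P)$, the plan $p^1_1(S)$ is a solution to $\mathcal P$.*

The program never acts once the goal is reached and never senses a literal that is already known. We make this precise. Call a closed set *final* if it is inconsistent or includes $\mathcal G$. An action is *admissible* in a non-final set $\sigma$ if it is executable in $\sigma$ and senses no literal of $\sigma$.

**Definition 1** (reduced plan). A plan $p$ is *reduced for* a closed set $\sigma$ if either

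- $\sigma$ is final and $p=[\,]$, or
- $\sigma$ is not final, $p=a\langle p_o\rangle$ with $a$ admissible in $\sigma$, and each $p_o$ is reduced for $\sigma[a,o]$.

**Definition 2** (reduct). Let $p$ achieve the goal from a closed set $\sigma$. If $\sigma$ is not final, then $p$ has the form $a\langle p_o\rangle$ by (A1). Define, by the first clause that applies,

$$
\mathrm{reduct}_\sigma(p)=
\begin{cases}
[\,] & \text{if }\sigma\text{ is final},\\
\mathrm{reduct}_\sigma(p_g) & \text{if } a \text{ senses some } g\in\sigma,\\
a\langle \mathrm{reduct}_{\sigma[a,o]}(p_o)\rangle & \text{otherwise.}
\end{cases}
$$

On such plans this is the reduct of TSB. They cut off an inconsistent successor in the clause for its parent, whereas we do so in the first clause.

**Proposition 2.**

1. *A plan that is reduced for $\sigma$ achieves the goal from $\sigma$.*
2. *If $p$ achieves the goal from $\sigma$, then $\mathrm{reduct}_\sigma(p)$ is well defined and reduced for $\sigma$, and its depth and width are at most those of $p$.*

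**Theorem 3** (completeness). *Let $p$ be a solution to $\mathcal P$. If $h\ge1$ is at least the depth of $p$ and $w$ is at least its width, then $\pi_{h,w}(\mathcal P)$ has an answer set $S$ with $p^1_1(S)=\mathrm{reduct}_{\delta_0}(p)$.*

Both theorems follow from Proposition 2 and the next result.

**Theorem 4.** *For all $h,w\ge1$, the plans $p^1_1(S)$ obtained from the answer sets of $\pi_{h,w}(\mathcal P)$ are exactly the plans that are reduced for $\delta_0$ and have depth at most $h$ and width at most $w$.*

*Proofs.* See Appendix B.

### 4.3 Special Case: Conformant Planning

A plan has width 1 exactly when it has no sensing action. By Theorems 2–4, $\pi_{h,1}(\mathcal P)$ therefore has an answer set iff some sequence of at most $h$ non-sensing actions is a solution under the 0-approximation.

## 5 Conclusion

The correctness of ASCP rests on two facts. Its constraints place the children of a row injectively in the next row, and its other rules compute their successor sets. Since the step from one row to the next is an equivalence, it needs to be checked only once. As in TSB, completeness is relative to the 0-approximation. We make no claim of completeness for the possible world semantics.

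## Appendix A – Proofs related to the 0-Approximation

### Proof of Proposition 1

For item 1, let $s'\in Res^c(a,s)$ and $P=pc(a,\delta)$. Since $E(a,\delta)\subseteq E(a,s)\subseteq s'$, we have $e(a,\delta)\subseteq s'$. We show that $Z=s'\cap(s\cup P)$ includes $E(a,s)$ and is closed.

- Let $l\in E(a,s)\setminus s$, by a dynamic law with $\phi\subseteq s$. Then $l\notin\delta$ and $\neg\phi\cap\delta=\emptyset$, so $l\in P$ by (P1). Hence $E(a,s)\subseteq Z$.
- Let $\mathbf{if}(l,\chi)\in\mathcal D$ with $\chi\subseteq Z$, so that $l\in s'$. Suppose $l\notin s$. Then $\chi\not\subseteq s$, so $\chi$ meets $P$. Also $\neg\chi\cap e(a,\delta)=\emptyset$, because $\chi$ and $e(a,\delta)$ lie in the consistent set $s'$. So $l\in P$ by (P2). Hence $Z$ is closed.

As $Z$ also includes $s\cap s'$, we get $s'=Cl(E(a,s)\cup(s\cap s'))\subseteq Z\subseteq s\cup P$. Now if $l\in\delta\setminus\neg P$, then $\neg l\notin s\cup P$, so $l\in s'$. Thus the closed set $s'$ includes both $e(a,\delta)$ and $\delta\setminus\neg P$, and hence $\delta[a,*]$.

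Item 2 holds by (X), since $s$ is closed. In a consistent theory, items 1 and 2 give every valid a-state a valid successor under each executable action. The last assertion follows by induction on $p$. ∎

### Proof of Theorem 1

For membership, guess a plan and check it with (A1) and (A2). Each successor requires three least fixed point computations on sets of literals, which take polynomial time.

Hardness is known without static laws (Baral et al. 2000). We give a routine reduction from satisfiability. For a CNF formula with variables $x_1,\dots,x_r$ and clauses $C_1,\dots,C_q$, take fluents $\mathit{free}_i$ and $\mathit{sat}_j$. Initially every $\mathit{free}_i$ holds, and the goal consists of all $\mathit{sat}_j$. Each literal $y$ on $x_i$ has an action that requires $\mathit{free}_i$. It unconditionally causes $\neg\mathit{free}_i$, and $\mathit{sat}_j$ for each $C_j$ containing $y$.

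The solutions are exactly the sequences that assign each variable at most once and satisfy all clauses. Each has size at most $r\le n\le Q(n)$. ∎

## Appendix B – Proofs related to $\pi$

### Proof of Proposition 2

Item 1 follows from (A1) and (A2) by induction on the plan.

For item 2, use induction on $p$. The case of a final $\sigma$ is clear. Otherwise $p=a\langle p_o\rangle$. By (A2), $a$ is executable in $\sigma$ and each $p_o$ achieves the goal from $\sigma[a,o]$. If $a$ senses some $g\in\sigma$, then $g$ is unique by (X) and $\sigma[a,g]=\sigma$, so the induction hypothesis for $p_g$ gives the claim. If not, $a$ is admissible, and we apply the hypothesis to every $p_o$. ∎

### Reading the program

Group the atoms into *blocks* according to their time and predicate. Order the blocks by time, and within one time as

$$used,\quad holds,\quad goal,\quad poss,\quad occ,\quad br,\quad e,\quad pc.$$

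In every rule with a head, the body atoms lie in the block of the head or in earlier blocks. For a set $S$ of atoms and a block $B$, consider the rules of $\pi^S$ with head in $B$. Let $F_B(S)$ be the least subset of $B$ closed under these rules, where body atoms outside $B$ are evaluated in $S$.

**Lemma 1.** *$S$ is the least model of $\pi^S$ iff $S\cap B=F_B(S)$ for every block $B$.*

*Proof.* Let $M$ be the least model, and suppose that $S$ and $M$ agree on the blocks before $B$. Then $M\cap B$ is closed under the rules that define $F_B(S)$, so it includes $F_B(S)$. The subset $(M\setminus B)\cup F_B(S)$ of $M$ is a model of $\pi^S$, so it equals $M$. Hence $M\cap B=F_B(S)$. Both implications follow by induction on the blocks. ∎

Let $U_t=\{k:used(t,k)\in S\}$. Let $\sigma_{t,k}$, $e_{t,k}$ and $pc_{t,k}$ be the sets of literals $l$ for which $S$ contains $holds(l,t,k)$, $e(l,t,k)$ and $pc(l,t,k)$, respectively. Say that $a$ *occurs at* $(t,k)$ if $occ(a,t,k)\in S$.

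We write out the equations of Lemma 1 and the "exactly one" conditions in block order, using the earlier ones to simplify the later ones. This shows that $S$ is an answer set iff it violates no constraint and satisfies the following for all times and columns.

**(a)** [Rules 1, 10, 24.] $U_1=\{1\}$, $\sigma_{1,1}=\delta_0$, and $\sigma_{1,k}=\emptyset$ for $k>1$.

**(b)** [Rules 2, 11, 12.] $goal(t',k)\in S$ iff $\sigma_{t',k}$ is final, and $poss(a,t,k)\in S$ iff $a$ is executable in $\sigma_{t,k}$.

**(c)** [Rules 6, 22.] Exactly one action occurs at $(t,k)$ if $k\in U_t$ and $\sigma_{t,k}$ is not final, and none occurs otherwise. For each literal $g$ sensed by this action, $S$ has exactly one atom $br(g,t,k,m)$, and $m\ge k$. There are no other $br$ atoms in $S$.

**(d)** [Rules 3, 4, 8, 9.] If a non-sensing action $a$ occurs at $(t,k)$, then $e_{t,k}=e(a,\sigma_{t,k})$ and $pc_{t,k}=pc(a,\sigma_{t,k})$. Otherwise both sets are empty.

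**(e)** [Rules 10, 14, 15, 19–21, 25.] $U_{t+1}=U_t\cup\{m: br(g,t,k,m)\in S\text{ for some }g,k\}$, and

$$\sigma_{t+1,m}=Cl\Big(e_{t,m}\ \cup\ (\sigma_{t,m}\setminus\neg pc_{t,m})\ \cup\bigcup_{br(g,t,k,m)\in S}\big(\sigma_{t,k}\cup\{g\}\big)\Big).$$

For (d), note that rules (3) and (9) compute $Cl(E(a,\sigma_{t,k}))$, and that rules (4) and (8) are (P1) and (P2). In (e) we dropped the restriction $k<m$ of rules (19) and (21). This changes nothing: if $br(g,t,m,m)\in S$, then $m\in U_t$ and $pc_{t,m}=\emptyset$ by (c) and (d).

Once the $occ$ and $br$ atoms are given, (a), (b), (d) and (e) determine the remaining blocks one after another.

### Answer sets and runs

Introduce a dummy action *wait*, with the single outcome $*$ and with $\sigma[\mathit{wait},*]=\sigma$. It is admissible exactly in the final sets, and no other action is admissible there.

A *row* assigns a closed set $\sigma_k$ to each column $k$ in some set $U\subseteq\{1,\dots,w\}$. A *move* from this row chooses an action $a_k$ admissible in $\sigma_k$ for each $k\in U$, and a column $c(k,o)\in\{1,\dots,w\}$ for each $o\in O(a_k)$, so that

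$$c\text{ is injective}\qquad\text{and}\qquad \min_{o}c(k,o)=k\ \text{ for each }k\in U.$$

The *next row* has $\sigma_k[a_k,o]$ in column $c(k,o)$ and has no other entries. A *run* is a sequence of $h$ moves that starts from the row with the single entry $\delta_0$ in column 1 and ends in a row whose entries are all final. The *atoms* of its $t$-th move are $occ(a_k,t,k)$ for $a_k\ne\mathit{wait}$, and $br(g,t,k,c(k,g))$ for each $g$ sensed by $a_k$.

**Lemma 2.** *A set $X$ is the set of $occ$ and $br$ atoms of an answer set iff it is the set of atoms of a run.*

*Proof.* Say that $S$ *displays* a row at time $t$ if that row is $(\sigma_{t,k})_{k\in U_t}$ and $\sigma_{t,k}=\emptyset$ for $k\notin U_t$. Condition (a) says that $S$ displays the first row at time 1. Suppose that $S$ satisfies (b) and displays a row at time $t\le h$.

*Step 1. Condition (c) and the constraints of time $t$ hold iff the $occ$ and $br$ atoms of time $t$ are those of a move from this row.*

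Condition (c) and constraints (7) and (23) say that these atoms specify an admissible $a_k$ for each $k\in U_t$, and a column $c(k,g)\ge k$ for each $g$ sensed by $a_k$. Here $a_k=\mathit{wait}$ if no action occurs. Put $c(k,*)=k$. Constraint (5) then says that $\min_o c(k,o)=k$.

Given this, suppose two distinct pairs $(j,o)$ and $(k,o')$ with $j\le k$ have the same value $m$. Then

$$j=k,\qquad\text{or}\qquad j<k<m,\qquad\text{or}\qquad j<k=m,$$

which violates (17), (16) or (18), respectively. Conversely, each violation of these constraints gives two such pairs. For (18), this is because every $m\in U_t$ equals some $c(m,o')$. So (16)–(18) say exactly that $c$ is injective.

*Step 2. Given such a move and (d) at time $t$, condition (e) says that $S$ displays the next row at time $t+1$.*

The first equation of (e) makes $U_{t+1}$ the image of $c$. In the second equation there are three cases.

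- $m=c(k,*)$. Then $m=k$, and by injectivity no $br$ atom of time $t$ points to $m$. The right side is $\sigma_{t,k}[a_k,*]$.
- $m=c(k,g)$ for a sensed literal $g$. By injectivity, only $br(g,t,k,m)$ points to $m$, and either $m=k$ or $m\notin U_t$. Either way $e_{t,m}=\emptyset$ and $\sigma_{t,m}\subseteq\sigma_{t,k}$. The right side is $Cl(\sigma_{t,k}\cup\{g\})=\sigma_{t,k}[a_k,g]$.
- $m$ is not a value of $c$. Then $m\notin U_t$ and nothing points to $m$. The right side is $Cl(\emptyset)=\emptyset$.

The only remaining constraint is (13), which says that all entries displayed at time $h+1$ are final. By induction on $t$, every answer set therefore displays the rows of a run and has its atoms. Conversely, take the atoms of a run and define the other blocks by (a), (b), (d) and (e). The same induction shows that (c) and all constraints hold, so the result is an answer set. ∎

### Proof of Theorem 4

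Let $S$ be an answer set, and take its run from Lemma 2. Regard the occupied cells as nodes, the children of $(t,k)$ being the cells $(t+1,c(k,o))$ given by the $t$-th move. Since each $c$ is injective, these nodes form a tree with root $(1,1)$.

At a cell with a final entry, no action occurs and $p^k_t(S)=[\,]$. At any other cell, $t\le h$ and

$$p^k_t(S)=a_k\big\langle p^{c(k,o)}_{t+1}(S)\big\rangle$$

with $a_k$ admissible. By downward induction on $t$, each $p^k_t(S)$ is well defined and reduced for the entry of its cell. The tree of the run is the tree of $p^1_1(S)$ with every leaf prolonged by waits to row $h+1$. So $p^1_1(S)$ has depth at most $h$, and its width is the number of entries in the last row, which is at most $w$.

Conversely, let $q$ be reduced for $\delta_0$, with depth at most $h$ and width at most $w$. Label the root of its tree with $\delta_0$. If a node has label $\sigma$ and action $a$, label its $o$-child with $\sigma[a,o]$. The inner nodes then carry admissible actions and the leaves have final labels. Prolong each leaf by waits to level $h+1$, counting the root as level 1.

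Number the leaves $1,2,\dots$, and give each node the least number of a leaf in its subtree as its column. Nodes on the same level have disjoint subtrees, so their columns differ. The column of an inner node is the least column of its children, and the root is in column 1. The levels are therefore the rows of a run. Lemma 2 gives an answer set $S$ with the atoms of this run, and $p^1_1(S)=q$ by the previous part. ∎

### Proof of Theorems 2 and 3

By Theorem 4, every $p^1_1(S)$ is reduced for $\delta_0$, so it is a solution by Proposition 2(1). If $p$ is a solution that fits the bounds $h$ and $w$, then $\mathrm{reduct}_{\delta_0}(p)$ is reduced and fits the same bounds by Proposition 2(2). By Theorem 4, it equals $p^1_1(S)$ for some answer set $S$. ∎
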